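\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\hpos}{h^{\text{pos}}}
\newcommand{\hcrit}{h^{\text{crit}}}
\newcommand{\cnt}{\texttt{count}}
\newcommand{\hw}{\operatorname{hw}}
\newcommand{\Top}{\operatorname{Top}}

\title{Balanced Towers: Linear WL Heuristics Can Solve Blocksworld\\ in Polynomial Time, but Almost None Do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear models over Weisfeiler-Leman (WL) features yield strong learned heuristics for planning, and Blocksworld is one of their best domains. We ask which weight vectors make greedy best-first search efficient on every Blocksworld task, and show that the answer depends on the sign of a single number, the margin of the heuristic. On suitable tasks with $n$ blocks, a negative margin forces $n^{\Omega(n)}$ expansions and a positive margin forces $n^{(1-o(1))\log_2 n}$ expansions. This holds for any fixed number of WL iterations and any tie-breaking. The second bound is tight, including the constant in the exponent, and is attained with three weights and no WL iterations. Hence almost every weight vector leads to superpolynomial search. Nevertheless, we construct a heuristic with margin zero, integer weights and four WL iterations which solves every task with $O(n^5)$ expansions under every tie-breaking. Adding any nonzero multiple of the number of misplaced blocks to it destroys this guarantee.
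\end{abstract}

\section{Introduction}

Learning for planning aims to extract knowledge from small tasks that remains useful on arbitrarily large ones. WL-GOOSE \citep{ctt24} does so by counting Weisfeiler-Leman (WL) colours in a graph representation of a state, fitting a linear model to the counts, and using the model in greedy best-first search (GBFS). With four WL iterations it solves more Blocksworld benchmark tasks than LAMA, and its authors use this domain to explain what their weights mean. Linear models have remained the preferred choice in later experiments \citep{chen25}.

The theory of these features mostly concerns which states they distinguish \citep{ctt24,horcik24,drexler24}. For instance, \citet{khandelwal26} construct, for every WL dimension, indistinguishable states with different goal distances. Such results rule out learning the optimal heuristic, but GBFS can be fast without it. Guarantees on search effort usually come from \emph{descending} heuristics, which offer an improving successor in every solvable non-goal state. Blocksworld has descending heuristics with task-specific weights on pairs of facts \citep{seipp16}, and with description logic features that use transitive closure \citep{frances19}. Neither construction is available to a fixed linear WL model, which cannot see from the top of a tall tower whether its base is correct. This leaves open whether search can make up for what the model cannot see.

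In this paper, we ask whether some fixed weight vector makes GBFS polynomial on all of Blocksworld, and how common such vectors are. We show that they exist, already for four WL iterations, and that they form a set of measure zero. They all lie where a quantity that we call the margin vanishes. For all other weight vectors, the best achievable worst case is $n^{(1\pm o(1))\log_2 n}$ expansions, and WL iterations do not improve it. To our knowledge, these are the first matching bounds on the search effort of WL heuristics in a benchmark domain.

Our proofs build on two existing lines of work. The first is the analysis of GBFS through high-water marks and benches \citep{wilt14,heusner17}, which continues the study of search topology by \citet{hoffmann05}. The second is the reversible pebble game \citep{bennett89,li98}, whose rules also define the East model \citep{chung01}. We observe that dismantling a tower plays this game, which is the source of the logarithm in the exponent.

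\section{Background and Notation}

\subsubsection*{Blocksworld}
We use the standard encoding with predicates \emph{on}, \emph{on-table}, \emph{clear}, \emph{holding} and \emph{arm-empty}. A state gives each of $n$ blocks a \emph{position}, which is the table, another block or the arm. At most one block is held and the others form towers. An action either \emph{lifts} the top of a tower into the empty arm, or \emph{places} the held block on a tower or on the table. The latter is called a \emph{putdown}. The state space is a connected undirected graph of degree at most $n$.

As in the 2023 IPC learning track, a goal lists all \emph{on}, \emph{on-table} and \emph{clear} facts of one arm-empty state $g$, which is the only goal state. The position of a block in $g$ is its \emph{goal support}. A block in any other position is \emph{misplaced}, and $d(s)$ denotes the number of misplaced blocks in $s$. Logarithms are to base 2.

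\subsubsection*{WL features}
The instance learning graph (ILG) of \citet{ctt24} has a node for each object and for each fact in the state or the goal. A fact is joined to its $i$-th argument by an edge labelled $i$. All objects have the same colour. A fact is coloured by its predicate and by whether it is an achieved goal (\texttt{ag}), an unachieved goal (\texttt{ug}) or a true non-goal fact (\texttt{ap}). A WL iteration recolours each node injectively by its colour and the multiset of (colour, edge label) pairs of its neighbours.

A \emph{linear WL heuristic} is given by a number of iterations $L$, a finite set of colours $\mathcal C$ and weights $w\in\mathbb R^{\mathcal C}$, all independent of the task. Its value is
\[
h(s)=\sum_{\kappa\in\mathcal C} w_\kappa\,\cnt(s,\kappa),
\]
where $\cnt(s,\kappa)$ is the number of occurrences of $\kappa$ in iterations $0,\dots,L$. For example, $d$ is the sum of the counts of $(\texttt{ug},\text{on})$ and $(\texttt{ug},\text{on-table})$.

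\subsubsection*{Greedy best-first search}
GBFS repeatedly selects an open state of least $h$ value. It stops if this state is the goal, and otherwise \emph{expands} it by opening all successors not seen before. Ties may be broken in any way. The next two lemmas are forms of the high-water mark analysis of \citet{wilt14} and \citet{heusner17}. We prove them in the appendix.

\begin{lemma}\label{lem:flood}
Suppose every path from the initial state $s_0$ to the goal contains a non-goal state with $h\ge\beta$. Then under every tie-breaking, GBFS expands all states reachable from $s_0$ by paths on which $h<\beta$.
\end{lemma}

For a real $H$, call a state \emph{$H$-free} if it has a path to the goal on which all states after the first have $h<H$. In particular the goal is $H$-free. A \emph{trap of level $H$} is a connected component of the set of states that have $h\le H$ and are not $H$-free.

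\begin{lemma}\label{lem:trap}
Suppose $h$ takes at most $V$ values on a task with $n$ blocks, and every trap has at most $T$ states. Then under every tie-breaking, GBFS expands at most $V(nT+1)$ states.
\end{lemma}

Given a trap $K$ of level $H$, we write $q$ for a state of least value in $K$ and call $\Delta=H-h(q)$ the \emph{slack}. The definition gives (T1) below, and (T2) follows from (T1).
\begin{itemize}
\item[(T1)] Every neighbour of a state in $K$ with value below $H$ belongs to $K$. In particular, no such neighbour has value below $h(q)$.
\item[(T2)] If a path from $q$ to a state of lower value satisfies $h\le h(q)+B$ throughout, then $\Delta\le B$.
\end{itemize}

\section{Linear WL Heuristics for Blocksworld}

In this section we define the margin and the two heuristics used for our upper bounds. We start with three properties of the \emph{excess} $E(s)=h(s)-h(g)$. They are all that our lower bounds need.

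\begin{lemma}\label{lem:local}
For every linear WL heuristic there is a constant $W>0$ such that the following hold.
\begin{itemize}
\item[(a)] If two states of a task differ in the positions of $k$ blocks, their values differ by at most $Wk$.
\item[(b)] The excess is additive over disjoint unions of goals and states, provided at most one block is held in total.
\item[(c)] Suppose $2L+1$ consecutive \emph{on} goals of a goal tower are achieved in an arm-empty state $s$. \emph{Cut} the middle one, $\mathit{on}(x,y)$, by replacing it with $\textit{on-table}(x)$ and $\mathit{clear}(y)$ in both $s$ and the goal. Then the excess is unchanged.
\end{itemize}
\end{lemma}

\begin{proof}
The heuristic is a sum over ILG nodes of a function of the ball of radius $L$ around the node. Nodes have degree at most 4, so there are finitely many possible balls. Changing $k$ positions changes $O(k)$ facts and hence $O(k)$ balls, which gives (a). The ILG of a disjoint union is the disjoint union of the ILGs, apart from the isolated \emph{arm-empty} node. That node affects the excess only when a block is held, and then equally on both sides, which gives (b).

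For (c), the cut only affects the contributions of the two new nodes and of nodes within distance $L$ of $\mathit{on}(x,y)$. These are determined by the ball of radius $2L$ around $\mathit{on}(x,y)$. This ball is the same path of blocks and achieved goals in $s$ and in $g$, so $h(s)$ and $h(g)$ change by the same amount.
\end{proof}

\begin{definition}
The \emph{margin} of a linear WL heuristic is
\[
\mu(h)=\inf E(s)/d(s),
\]
where the infimum ranges over all goals and all their arm-empty non-goal states.
\end{definition}

The margin is the least average price that $h$ charges for a misplaced block. It is finite by Lem.~\ref{lem:local}(a), and $\mu(h+\lambda d)=\mu(h)+\lambda$ for every real $\lambda$.

\begin{definition}
The heuristic $\hpos$ is the sum of the \emph{costs} of all blocks. A block costs 0 on its goal support, 1 if it is misplaced on the table, 2 if it is held, and 3 if it is misplaced on another block.
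\end{definition}

This is a linear WL heuristic with $L=0$ and margin 1. Its weights are 1, 2 and 3 on the colours $(\texttt{ap},\text{on-table})$, $(\texttt{ap},\text{holding})$ and $(\texttt{ap},\text{on})$.

Our second heuristic needs some vocabulary. A tower of height one is a \emph{single}. A tower of height two whose upper block is misplaced is a \emph{pair}. Every other tower is a \emph{stack}, and a misplaced block in a stack is a \emph{flaw}. A block is \emph{ready} if its goal support is the top of a stack, and the block itself is held, a single, or the upper block of a pair. A stack is
\begin{itemize}
\item \emph{capped} if its top is the top of a goal tower,
\item \emph{open} if its top is the goal support of a ready block, and
\item \emph{blocked} otherwise.
\end{itemize}

\begin{definition}
The heuristic $\hcrit$ is the sum of the following costs.
\begin{center}
\begin{tabular}{lr@{\qquad\qquad}lr}
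\toprule
each open stack & $10$ & each flaw & $100$\\
each blocked stack & $4$ & holding a ready block & $1$\\
each capped stack & $-2$ & holding any other block & $11$\\
each pair & $4$ & each single & $0$\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

\begin{lemma}
$\hcrit$ is a linear WL heuristic with $L=4$ and integer weights.
\end{lemma}

\begin{proof}
After one iteration, the colour of a block determines whether it is held, on the table, misplaced, clear, or the top of a goal tower. After three iterations it also determines these properties for the blocks directly above and below it. Thus it determines whether the block is a single, the lower or upper block of a pair, or part of a stack. After four iterations, the colour of a goal node $\mathit{on}(x,y)$ determines whether $x$ is ready and whether it is held.

Count stacks and pairs at their top blocks. Charge 4 for each uncapped stack and a further 6 for each ready block. Charge 11 for a held block and $-10$ more if it is ready. Every term of $\hcrit$ is now a weighted count of colours of iteration 4, and there are finitely many such colours.
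\end{proof}

\section{Theoretical Results}

In this section, we bound the number of expansions of GBFS for each sign of the margin. Tab.~\ref{tab:summary} summarises the results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Margin & Every heuristic, on some task & Some heuristic, on every task\\
\midrule
negative & $n^{\Omega(n)}$ (Thm.~\ref{thm:neg}) & $n^{O(n)}$ (number of states)\\
positive & $\ge n^{(1-o(1))\log n}$ (Thm.~\ref{thm:pos}) & $\le n^{\log n+O(1)}$ (Thm.~\ref{thm:upper})\\
zero & -- & $O(n^5)$ (Thm.~\ref{thm:crit})\\
\bottomrule
\end{tabular}
\caption{Expansions of GBFS with linear WL heuristics on tasks with $n$ blocks. All bounds hold under every tie-breaking.}\label{tab:summary}
\end{table}

We begin with negative margins, where many copies of a state that looks better than the goal form a deep local minimum.

\begin{theorem}[Negative margin forces exponential search.]\label{thm:neg}
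Let $\mu(h)<0$. For all large $n$ there is a task with $n$ blocks on which GBFS expands $n^{\Omega(n)}$ states under every tie-breaking.
\end{theorem}

\begin{proof}
Fix a goal on $b$ blocks and an arm-empty state with excess $-\eta<0$. Take $m=\lfloor n/(2b)\rfloor$ copies of both, and let the remaining blocks be singles initially and in the goal. Then $E(s_0)=-\eta m$. Every path to the goal contains a neighbour of the goal, which has $E\ge -W$.

Let $k=\min\{\lfloor n/4\rfloor,\lfloor \eta m/(2W)\rfloor-1\}=\Theta(n)$. All states within $2k$ steps of $s_0$ have $E\le-2W$, so they are expanded by Lem.~\ref{lem:flood}. They include the $k!$ ways of placing $k$ fixed singles on $k$ other fixed singles.
\end{proof}

For positive margins we use the reversible pebble game. A \emph{pebbling} is a sequence $P_0=\emptyset,P_1,\dots$ of sets of positive integers. Each step changes nothing, or inserts or removes one element $i$, which requires that $i=1$ or that $i-1$ is present. It is known that sets of size at most $k$ cannot reach beyond $2^k-1$ \citep{li98,chung01}. A WL heuristic may give a discount to misplaced blocks that are close together, so we need a version that counts only distant pebbles. Call a set \emph{$D$-separated} if its elements differ pairwise by at least $D$. The proof adapts the induction of \citet{chung01}.

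\begin{lemma}\label{lem:pebble}
If no set of a pebbling has a $D$-separated subset of size $k+1$, then all its elements are at most $b_k=2D(2^k-1)$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. We first show that $p=\min P_t$ is at most $b_{k-1}+D$ for every nonempty $P_t$. Assume $p>D$, and consider the last insertion of $p$ up to time $t$. At that moment $p-1$ is present. It is removed by time $t$, at a moment when $p-2$ is present, and so on. Hence there is a time $\tau\le t$ with $p-D\in P_\tau$ such that $p$ is present throughout $[\tau,t]$. Restricting $P_t,P_{t-1},\dots,P_\tau$ to $[1,p-D]$ gives a pebbling. It has no $D$-separated subset of size $k$, since $p$ would extend one. By induction $p-D\le b_{k-1}$.

Now let $a=b_{k-1}+2D$. Keeping only the elements above $a$ and subtracting $a$ from them gives a pebbling. It has no $D$-separated subset of size $k$, since $\min P_t$ would extend the corresponding subset of $P_t$. Thus all elements are at most $a+b_{k-1}=b_k$.
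\end{proof}

The idea of the next proof is that two quantities are governed by the same price $\rho$. Reaching the base of a tall tower costs about $\rho\log n$, and disturbing an unrelated tower costs about $\rho$. So GBFS tries all ways of disturbing about $\log n$ unrelated towers first, whatever the weights are.

\begin{theorem}[Positive margin forces quasi-polynomial search.]\label{thm:pos}
Let $\mu(h)>0$ and $\epsilon>0$. For all large $n$ there is a task with $n$ blocks on which GBFS expands at least $n^{(1-\epsilon)\log n}$ states under every tie-breaking.
\end{theorem}

\begin{proof}
[The task.]
Let $j(s)$ be the number of goal towers containing a block that is misplaced in $s$. Let $\rho=\inf E(s)/j(s)$ over all goals and arm-empty non-goal states. Since $j(s)\le d(s)$, we have $\rho\ge\mu(h)>0$. Fix a goal $G_0$ on $b$ blocks and an arm-empty state $\sigma$ with $j=j(\sigma)\ge1$ and
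\[
0<E(\sigma)\le(1+\epsilon)\rho j.
\]

The goal of our task has a tower $x_1,\dots,x_{N+2}$, listed from the top, where $N+2=\lfloor n/2\rfloor$. It also has $m=\lfloor n/(2b)\rfloor$ copies of $G_0$, and the remaining blocks are singles. The initial state differs from the goal only in that $x_{N+1}$ is on the table, still carrying $x_1,\dots,x_N$. Thus $E(s_0)\le W$.

[Every plan climbs high.]
Let $D=\lceil\log^2 n\rceil$ and $\ell=\log(N/(2D))=(1-o(1))\log n$. Along any path to the goal, the sets $P=\{i\le N\mid x_i\text{ is misplaced}\}$ form a pebbling, because $x_i$ cannot move while $x_{i-1}$ is on it. The pebbling reaches $N$ because $x_{N+1}$ must be lifted. By Lem.~\ref{lem:pebble}, in some state on the path $P$ has a $D$-separated subset $i_1<\dots<i_k$ with $k\ge\ell$. Let $s$ be this state after putting down the held block, if any. This does not change $P$.

We claim that $E(s)\ge\rho\ell$. Suppose first that between any two successive elements of the subset there are $2L+1$ consecutive indices outside $P$. Apply Lem.~\ref{lem:local}(c) once in each gap. The result has the same excess, and the misplaced blocks $x_{i_1},\dots,x_{i_k}$ lie in different goal towers. Hence $E(s)\ge\rho k\ge\rho\ell$. Otherwise some gap contains at least $\lfloor (D-1)/(2L+1)\rfloor$ misplaced blocks. Then $E(s)\ge\mu(h)d(s)=\Omega(\log^2n)$, which exceeds $\rho\ell$ for large $n$.

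So every path to the goal contains a non-goal state with $E\ge\beta$, where $\beta=\rho\ell-W$.

[Many states lie lower.]
Fix a path from the goal state of $G_0$ to $\sigma$, and let $C\ge0$ be its largest excess. Put
\[
r=\lfloor(\beta-W-C-1)/E(\sigma)\rfloor=\Theta(\log n).
\]
For each of the $j$ towers of $G_0$ that contain a block misplaced in $\sigma$, choose any $r$ of its $m$ copies. For each other tower of $G_0$, choose the first $r$ copies. The $i$-th chosen copies of all towers together form a copy of $G_0$. Starting from $s_0$, execute the fixed path in these $r$ copies, one after the other. By Lem.~\ref{lem:local}(b), the excess never exceeds $W+rE(\sigma)+C<\beta$.

Different choices give different final states, since the freely chosen copies are those that contain a misplaced block. By Lem.~\ref{lem:flood}, GBFS expands at least $\binom mr^j\ge(m/r)^{rj}$ states. Here $m/r=n^{1-o(1)}$ and $rj\ge(1-o(1))\log n/(1+\epsilon)$. The theorem follows because $1/(1+\epsilon)>1-\epsilon$.
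\end{proof}

We proceed to show that this bound is attained without any WL iterations. Bennett's recursive pebbling strategy leaves every local minimum by climbing only about $\log n$. This alone is not enough, as GBFS could still visit exponentially many states of similar value. We exclude this by showing that inside a trap, no block ever becomes cheaper than it is in $q$.

\begin{theorem}[Three weights match the lower bound.]\label{thm:upper}
On every task with $n$ blocks and under every tie-breaking, GBFS with $\hpos$ expands at most $n^{\log n+O(1)}$ states.
\end{theorem}

\begin{proof}
Write $h=\hpos$, and let $K$ be a trap of level $H$ with least state $q$. A putdown lowers $h$, so $q$ is arm-empty by (T1).

[The slack is at most $\lceil\log n\rceil+1$.]
A \emph{run} consists of a block $x$ and all blocks above it, provided the latter are on their goal supports. We claim that a run of at most $2^k$ blocks can be transferred to the table, or to a clear block outside it, in the following way. Only its own blocks move, $x$ moves once, and at any time at most $k$ of its other blocks are misplaced, each of them held or on the table. This is trivial for one block. Otherwise split the run into two parts of at most $2^{k-1}$ blocks. Recursively transfer the upper part to the table, the lower part to the target, and the upper part back onto the lower part. This proves the claim. If $x$ is misplaced at the start and its cost drops when it is moved, then the transfer raises $h$ by at most $k+1$.

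If $q$ has a block of cost 3, take the highest such block in some tower and transfer its run to the table. Otherwise take a block $x$ of cost 1. Its goal support is clear, since any block on it would have cost 3, and lies outside the run of $x$. Transfer the run there. In both cases $h$ ends below $h(q)$, and (T2) gives the bound.

[Blocks do not get cheaper.]
Call a block \emph{loose} if in $q$ it has cost 3, or has cost 1 and a clear goal support. Every state reached from $q$ without lifting a loose block has the following property.
\begin{itemize}
\item[$(*)$] Each block is at its position in $q$, or has strictly higher cost than in $q$.
\end{itemize}
This is immediate for loose blocks and for blocks of cost 0. Any other block has cost 1, and its goal support is covered by a block of cost 3, which is loose and has not moved. So all its other available positions cost at least 2.

We show that no path from $q$ inside $K$ lifts a loose block. Otherwise let $q=t_0,\dots,t_m$ be such a path whose last step is the first to lift a loose block, say $x$. Let $U$ be the set of blocks above $x$ in $q$. They have all been lifted earlier, so they are not loose, and $U\cup\{x\}$ is a run in $q$. Let the \emph{target} be the table if $x$ has cost 3 in $q$, and the goal support of $x$ otherwise. In the second case the target is clear in $q$ and is not in $U$.

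For $i<m$, define a state $t_i'$ as follows. Blocks outside $U$ are at their positions in $q$. A block of $U$ is at its position in $t_i$ if that is the arm or its goal support, and is on the table otherwise. Then $t'_0=q$. A block of $U\cup\{x\}$ that is clear in $t_i$ is clear in $t'_i$, and if the arm is empty in $t_i$ then it is empty in $t'_i$. Hence consecutive states $t'_i$ are equal or adjacent, and we can define $t'_m$ by lifting $x$ in $t'_{m-1}$.

By $(*)$ and the construction, every block whose position differs between $t_i'$ and $t_i$ is strictly cheaper in $t_i'$. So for each $i\le m$, either $t_i'=t_i$ or $h(t_i')<H$. By (T1) and induction, all $t_i'$ belong to $K$.

From $t_m'$, place $x$ on the target and retrace $t'_{m-1},\dots,t'_0$ with $x$ left there. This is possible because these steps only move blocks of $U$ between the arm, the table and their goal supports. As $x$ is now cheaper than in $q$, all these states have value below $H$, and the last has value below $h(q)$. This contradicts (T1).

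[Counting.]
All states of $K$ therefore satisfy $(*)$. Each block has at most $n$ positions other than its position in $q$, and at most one of them raises its cost by exactly 1. Hence
\[
|K|\,n^{-\Delta}\le\sum_{t\in K}n^{-(h(t)-h(q))}\le\Bigl(1+\frac1n+\frac n{n^2}\Bigr)^n<8 .
\]
Since $h$ takes at most $3n+1$ values, Lem.~\ref{lem:trap} completes the proof.
\end{proof}

Our final theorem shows that margin zero is a real exception. The heuristic $\hcrit$ gives no reward for the height of an unfinished stack, so a tower can be dismantled or built with only a constant climb. The danger is that many open stacks can then change height independently, which would create an exponential plateau. The costs prevent this by rewarding a move that achieves no goal. Putting one ready block on another costs 4 for the new pair and saves 6 by blocking a stack. As a result, GBFS suspends competing subgoals and works on one stack at a time.

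\begin{theorem}[Margin zero allows polynomial search.]\label{thm:crit}
On every task with $n$ blocks and under every tie-breaking, GBFS with $\hcrit$ expands $O(n^5)$ states. In particular, $\mu(\hcrit)=0$.
\end{theorem}

\begin{proof}
Write $h=\hcrit$. It takes $O(n)$ values, so by Lem.~\ref{lem:trap} it suffices to show that every trap has $O(n^3)$ states. The claim on the margin then follows from Thms.~\ref{thm:neg} and~\ref{thm:pos}.

[Effects of actions.]
Leaving flaws aside, an action changes the cost of the arm by at most 11 and the cost of the tower it acts on by at most 12. Other towers are affected only through the readiness of the moved block and of the block beneath it, by at most 6 each. These changes add up to at most 35. A lift never creates a flaw, so a lift that removes a flaw lowers $h$ by at least 65. The lifts that remove no flaw are of three types.
\begin{itemize}
\item[(i)] Lifting a single or the upper block of a pair. This does not change whether the lifted block is ready.
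\item[(ii)] Lifting the top of a stack from its goal support, leaving a stack. The lifted block is then ready and the remaining stack is open.
\item[(iii)] Lifting the top of a flawless stack of height two. The lifted block is then not ready.
\end{itemize}
A lift of type (ii) or (iii) from a stack of cost $\gamma$ changes the cost of no other tower, and so changes $h$ by $11-\gamma$. A putdown changes the cost of no tower. It lowers $h$ by 1 if the block is ready and by 11 otherwise.

To \emph{dismantle} a stack of cost $\gamma$ in an arm-empty state $u$, repeatedly move its top to the table. While the lifts have type (ii), the values alternate between $h(u)-\gamma+11$ and $h(u)-\gamma+10$. The first other lift either removes a flaw and drops below $h(u)$, or has type (iii) and is followed by a putdown to value $h(u)-\gamma$. So unless the stack is capped and flawless, dismantling reaches a value below $h(u)$ after climbing at most $11-\gamma$.

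Let $M(u)$ consist of $u$ and the states met while dismantling any one of its stacks with lifts of type (ii) only. Then $|M(u)|\le2n+1$.

[Bounding the slack.]
Let $K$ be a trap with least state $q$. By (T1), $q$ is arm-empty. We distinguish three cases and apply (T2) in each.
\begin{itemize}
\item[(A)] $q$ has an open stack. Dismantling it shows $\Delta\le1$.
\item[(B)] $q$ has no open stack, but has a blocked stack or a pair. Then $\Delta\le7$. Indeed, if there is a blocked stack we dismantle it. Otherwise all stacks are capped, and moving the upper block of a pair to the table gives the values $h(q)+7$ and $h(q)-4$.
\item[(C)] $q$ has only singles and capped stacks. Suppose all blocks of some goal tower of height at least two are singles. Building it reverses the dismantling of a flawless capped stack, so it climbs 11 and ends at $h(q)-2$, and $\Delta\le11$. Suppose there is no such tower. Flawless capped stacks are complete goal towers and $q$ is not the goal, so some stack has a flaw. Dismantling it shows $\Delta\le13$.
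\end{itemize}
Since $\Delta<65$, all states of $K$ have the same flaws. By (T1), a putdown never leaves $K$. So in cases (A) and (B), where $\Delta<11$, every block held in a state of $K$ is ready.

If a state $t$ holds a ready block $x$, then the placements that create no flaw put $x$ on the table, on its goal support, or on a single $z$. In the last case $x$ stays ready, and the new value is
\begin{equation}\label{eq:pair}
h(t)-3\ \text{ if $z$ is ready in $t$},\qquad h(t)+3\ \text{ otherwise.}
\end{equation}

[Case (A).]
Every $t\in K$ that holds a block has $h(t)=h(q)+1=H$. By Eq.~\eqref{eq:pair} and (T1), $t$ has no ready single, and placing the block on a single leaves $K$. Thus every edge of $K$ moves a block between the arm, where it is ready, and either the table or its goal support. We say that the edge \emph{acts on} the stack containing this goal support, and we identify stacks by their bottom blocks.

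If an arm-empty state of $K$ has a ready single for a stack $S$, then all its edges in $K$ act on $S$. Otherwise the single would still be a ready single after the lift.

Suppose some arm-empty $u\in K$ has no ready single. Then its edges in $K$ are lifts of type (ii). Every other arm-empty state of $M(u)$ has a ready single for the stack being dismantled. So no edge of $K$ leaves $M(u)$, and $K\subseteq M(u)$. If there is no such $u$, then by connectedness all edges of $K$ act on the same stack. A state of $K$ is then determined by the height of that stack and by whether the arm is empty. Either way, $|K|\le2n+1$.

[Case (B).]
We show that no edge of $K$ leaves $M(q)$, so that $|K|\le 2n+1$. No block is ready in $q$, so its edges in $K$ are lifts of type (ii). Every other state of $M(q)$ has value at least $h(q)+6$, and its only open stack is the stack $S$ being dismantled.

If such a state holds a block, it has no ready single. By Eq.~\eqref{eq:pair}, placing the block on a single exceeds $h(q)+7$. Placing it on the table or on its goal support stays in $M(q)$. If the state is arm-empty, an edge of $K$ must lift its ready single or be a lift of type (ii). Lifting the ready single or the top of $S$ in this way stays in $M(q)$. Lifting from another stack adds at least 7 and so exceeds $h(q)+7$.

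[Case (C).]
Call a block \emph{frozen} if it is a flaw or lies below a flaw. Lifting a flaw removes it, so the frozen blocks and their positions are the same throughout $K$. All other blocks in stacks are on their goal supports. Let $\Top(t)$ be the set of tops of capped stacks in $t$. We claim that $\Top(t)\subseteq\Top(q)$ for all $t\in K$.

Otherwise some edge $t\to t'$ of $K$ creates a capped stack $Y$ with top $z\notin\Top(q)$. No lift of type (i)--(iii) leaves a capped stack behind. So the edge reverses a lift of type (ii) or (iii) from $Y$, and $h(t')=h(t)-13$. This forces $\Delta=13$. The goal tower $Z$ of $z$ has height at least two, so by (C) some block of $Z$ lies in a stack $Y'$ of $q$.

If $Y$ has a flaw, its highest flaw belongs to $Z$. In $q$ the blocks above this flaw are not frozen and its stack is capped, so the top of that stack is $z$. If $Y$ has no flaw, then $Y=Z$ and no block of $Z$ is frozen. Going down and up from a block of $Z$ in $Y'$, we then meet only blocks on their goal supports. As $Y'$ is capped, its top is $z$. Both alternatives contradict $z\notin\Top(q)$, which proves the claim.

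Now let $t\in K$ hold a block $x$. The arm costs 11 if $x$ is not ready. If $x$ is ready, the arm and the stack on which $x$ belongs cost 11 together. Hence
\[
13\ \ge\ h(t)-h(q)=11+2\,|\Top(q)\setminus\Top(t)|+R,
\]
where $R$ is the cost of all pairs and all remaining uncapped stacks. Each of these costs at least 4, so there are none. Moreover, at most one element of $\Top(q)$ is missing from $\Top(t)$.

Within $K$ a stack is determined by its top. Therefore $t$ is determined by $x$, by whether $x$ is ready, and by the missing element, if any. This leaves at most $2n(n+1)$ choices. Every other state of $K$ is $q$ or a neighbour of such a state, so $|K|\le1+2n(n+1)^2$.
\end{proof}

Combining the theorems shows how rare polynomial heuristics are.

\begin{corollary}[Almost no weight vector gives polynomial search.]\label{cor:null}
Fix $L$ and a colour set $\mathcal C$ containing $(\texttt{ug},\textup{on})$ and $(\texttt{ug},\textup{on-table})$. For all $w\in\mathbb R^{\mathcal C}$ outside a closed set of Lebesgue measure zero, GBFS needs at least $n^{(1-o(1))\log n}$ expansions in the worst case. Furthermore, $\hcrit+\lambda d$ gives polynomial search if and only if $\lambda=0$.
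\end{corollary}

\begin{proof}
The margin is a finite-valued infimum of linear functions of $w$, so it is concave and continuous. Since $\mu(h+\lambda d)=\mu(h)+\lambda$, its zero set meets every line in the direction of $d$ in exactly one point. By Fubini's theorem this closed set has measure zero. Both statements now follow from Thms.~\ref{thm:neg}, \ref{thm:pos} and~\ref{thm:crit}.
\end{proof}

\section{Discussion}

\subsubsection*{Would more expressive local features help?}
The proofs of Thms.~\ref{thm:neg} and~\ref{thm:pos} only use Lem.~\ref{lem:local}. They therefore apply to every heuristic that sums a fixed function of bounded-radius balls over the ILG, even if it recognises each ball up to isomorphism. This includes message passing networks of fixed depth with sum pooling and a linear output. Nonlinear readouts are not covered.

\subsubsection*{Could the polynomial heuristic be descending?}
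No linear WL heuristic is descending on Blocksworld. Take a goal with one sufficiently tall tower, and the state in which its two lowest blocks are swapped. The only applicable action lifts the top block, so a descending heuristic must decrease along it. By locality the same action also decreases the heuristic in the goal state. Every state of this finite task then has a lower neighbour, which is impossible. Thm.~\ref{thm:crit} thus gives a guarantee that the descending criterion cannot certify for these features.

\subsubsection*{What do the results say about learned weights?}
Cor.~\ref{cor:null} applies with probability one to weights drawn from any distribution with a density, such as a nondegenerate Gaussian posterior. It does not determine the margin of a particular trained model. The lower bounds are also worst-case and asymptotic, with thresholds that depend on the weights, so they are compatible with good benchmark coverage. For example, changing each weight of $\hcrit$ by at most $c/n$, for a small constant $c$, changes its values on $n$ blocks by less than $1/2$. This only affects tie-breaking, and the $O(n^5)$ bound survives up to that size.

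\section{Conclusion}

We studied which linear WL heuristics make GBFS efficient on every Blocksworld task. Outside a set of weights of measure zero, the best worst case is $n^{(1\pm o(1))\log n}$ expansions, regardless of the number of WL iterations. Inside that set lies an explicit heuristic with four iterations and $O(n^5)$ expansions. The features of WL-GOOSE are thus sufficient for the domain, while a polynomial guarantee requires weights that balance exactly. We have not optimised the exponent 5, and our upper bounds assume complete goals. Other open directions are training objectives that enforce margin zero, and similar classifications for other domains.

\appendix
\section{Proofs of the Search Lemmas}

\begin{proof}[Proof of Lem.~\ref{lem:flood}]
All non-goal states on the returned path are expanded, so GBFS expands some state with $h\ge\beta$. At that moment no open state has $h<\beta$. On a path from $s_0$ with $h<\beta$ throughout, the first unexpanded state would be open. So all states on such a path have been expanded.
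\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:trap}]
Let $\hw(s)$ be the minimum, over paths from $s$ to the goal, of the largest $h$ value on the path, including both ends. At each selection, let $\Lambda$ be the least $\hw$ value of an open state. The selected state has $h\le\Lambda$.

The goal is never expanded, so every path from an expanded state to the goal contains a later state that is open. This has two consequences. First, $\Lambda$ never increases, so the search splits into at most $V$ phases of constant $\Lambda$. Second, expanding an $H$-free state ends a phase with $\Lambda=H$. Thus all states expanded in such a phase, except possibly the last, lie in traps of level $H$.

In the first phase these states are connected to $s_0$ through one another, so they lie in one trap. Any later phase, say with $\Lambda=H$, begins after the expansion of a state $p$ that has $\hw(p)>H$ and a successor with $\hw=H$. This forces $h(p)>H$. All states that were open when $p$ was selected therefore have $h>H$ and are not expanded in the phase. Hence each state expanded in the phase is a successor of $p$ or of a state expanded earlier in the phase. As $p$ has at most $n$ successors, the phase visits at most $n$ traps and has at most $nT+1$ expansions.
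\end{proof}

\end{document}
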